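\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\dn}[1]{\lVert #1\rVert_\diamond}
\newcommand{\hT}{\widehat T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{A Near--Far Resistant SPARC Decoder for Massive MIMO\\ Unsourced Random Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the decoding of the inner sparse regression code (SPARC) in unsourced random access with $M$ antennas and $N$ codewords of length $D$. The error bound of You, Wang, Liang, Han and Bai for covariance-based decoding grows with the total received power, so one strong user can make it vacuous for all the others. For the same random codebook, we give a decoder based on convex programming with a separate error bound for each user. With up to order $D^2/\log N$ active users, every power $\gamma_k$ is estimated to within $O((\gamma_k+\tau)\sqrt{\log N/M})$. Here $\tau$ is the noise-plus-interference power that remains after the $cD$ strongest users are deleted, divided by $cD$, and $c$ is a universal constant. The powers are unknown and their dynamic range is arbitrary. The theorem also covers unknown spatial correlation and, with one more term, any number of active users. A converse for every codebook and every power profile shows that the resulting antenna requirement is optimal up to constant factors in $M$ and $D$. For $K\ge 8D$ users in the above range, with path-loss exponent $\beta>2$ and no power control, order $(K/D)^\beta\log N$ antennas are necessary and sufficient, where earlier guarantees need at least order $K^\beta$.
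\end{abstract}

\section{Introduction}

In massive machine type communication, many inexpensive devices occasionally send short packets to a base station (BS). Unsourced random access (URA)~\cite{polyanskiy} lets all devices share one codebook and asks the BS only for the list of transmitted messages. A standard construction concatenates an outer tree code~\cite{amalladinne} with an inner SPARC~\cite{fengler}. In one coherence block of $D$ channel uses, a BS with $M$ antennas receives
\begin{equation}\label{eq:model}
Y=\sum_{k=1}^N\sqrt{\gamma_k}\,a_kh_k^T+Z\in\C^{D\times M}.
\end{equation}
Here $a_k$ is the $k$-th codeword, $\gamma_k\ge0$ is the large-scale power received on it, $h_k$ is the small-scale fading vector, and $Z$ is noise of variance $\sigma^2$. The inner decoder has to estimate $\gamma$ and its support, whose size we denote by $K$.

Devices that transmit without a grant have little opportunity for power control, and their received powers may differ by orders of magnitude. We ask how many antennas such a system needs.

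\subsection{Prior Work}

Write $\gamma_{\min}$ for the smallest nonzero power and $c_\gamma=\max_k\gamma_k/\gamma_{\min}$ for the dynamic range. Building on~\cite{haghighatshoar}, Fengler, Haghighatshoar, Jung and Caire~\cite{fengler} showed that the sample covariance identifies order $D^2/\log^2(eN/D^2)$ users when the codewords are uniform on the sphere. For non-negative least squares, their $\ell_2$ error bound has order $(\nm\gamma_1+\sigma^2)/\sqrt M$. For a combinatorial maximum-likelihood (ML) decoder, their Theorem~1 gives the support with failure probability about $\varepsilon$ when $M$ is at least of order
\begin{equation}\label{eq:fengler}
\Big(c_\gamma\log\frac{eN}{K}\,\max\Big\{1,\frac KD\Big\}+\frac{\sigma^2}{D\gamma_{\min}}\Big)^2\log\frac N\varepsilon .
\end{equation}

Our starting point is the paper of You, Wang, Liang, Han and Bai~\cite{you}. For $K\lesssim D^2/\log^2(eN/D)$, their Theorem~1 bounds the error of $\ell_1$-minimization by a constant times
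\begin{equation}\label{eq:you}
(\nm\gamma_1+\sigma^2)\sqrt{\frac{\log((eD)^2/\varepsilon)}{M}} .
\end{equation}
We read this as a bound on the $\ell_2$ error, for a reason given in Section~\ref{sec:lower}. Their Theorem~3 shows that one thresholding step finds the support when $K\lesssim D/(c_\gamma\log(ND))$ and $M\gtrsim(c_\gamma K+\sigma^2/\gamma_{\min})^2\log(eD/\varepsilon)$.

Identifiability as $M\to\infty$ is studied in~\cite{chen,luo} and, for several cells, in~\cite{wang}. Zarucha, Jung and Caire~\cite{zarucha} prove consistency for $K<D^2/2$ with a deterministic codebook, at a substantial cost in antennas. Ramesh, Murthy and Tyagi~\cite{ramesh} obtain a sample complexity of order $(K/D)^2\log N$ for comparable powers. They draw a new measurement matrix for each sample, which is not possible across the antennas in~\eqref{eq:model}. Detectors for spatially correlated channels are proposed in~\cite{xie,xwang}, and extending the analysis to such channels is left as future work in~\cite{you}. To our knowledge, all existing finite-$M$ guarantees for $K\gg D$ deteriorate with the power of the strongest user.

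\subsection{Contributions}

Theorem~\ref{thm:main} strengthens~\eqref{eq:you} as follows, with the same codebook and a new decoder.
\begin{itemize}
\item The bound holds for each user separately. The $cD$ strongest users do not enter the bound of any other user, and the remaining interference is divided by $D$.
\item The number of active users may be of order $D^2/\log N$. Beyond that, the bound acquires one additive tail term.
\item Each user may have its own unknown spatial correlation matrix.
\end{itemize}
Corollary~\ref{cor:sparse} gives exact support recovery with no condition on $c_\gamma$. Theorem~\ref{thm:lower} is a converse of the same form that applies to each individual power profile.

Several ingredients are borrowed. Nulling strong users is the principle of the decorrelating detector~\cite{lupas}. We locate them with the group Lasso, whose benefit from many measurement vectors was shown in~\cite{eldar,obozinski}. We use the dual witness method as in~\cite{obozinski}, and a leave-one-out comparison in the spirit of~\cite{javanmard}. Our last stage is a debiasing step~\cite{zhang}, and the additive tail term has the form known from CountSketch~\cite{charikar}. The converse uses the trace identity behind the effective interference of Tse and Hanly~\cite{tse}. The main technical work is to control the \emph{operator} norm of the residuals of two convex programs, with no gap assumed between strong and weak users.

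Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:alg} describes the decoder. The results are stated in Section~\ref{sec:theory} and discussed in Section~\ref{sec:disc}. All proofs are in the appendices.

\subsection{Notations}

We write $[N]=\{1,\dots,N\}$ and abbreviate $U\setminus\{k\}$ to $U\setminus k$. The symbol $\nm\cdot$ is the Euclidean norm of a vector or the operator norm of a matrix, $\nm\cdot_F$ is the Frobenius norm, and $Q^*$ is the conjugate transpose. The entries of $\gamma$ in decreasing order are $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}

\subsection{Encoding}

Each active user sends the column of $A=[a_1,\dots,a_N]$ indexed by its current message section. The entries of $Z$ are i.i.d.\ $\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The fading vectors satisfy
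\begin{equation}\label{eq:channel}
h_k\sim\mathcal{CN}(0,\Theta_k),\qquad \tr\Theta_k=M,\qquad \nm{\Theta_k}\le\kappa ,
\end{equation}
and $A,Z,h_1,\dots,h_N$ are independent. The case $\kappa=1$ is the spatially white model of~\cite{fengler,you}. If several users choose the same codeword, their powers add and their matrices $\Theta$ are averaged, so~\eqref{eq:channel} still holds.

\subsection{Decoding}

The decoder knows $A$ and $\kappa$, but neither $\gamma$ nor the matrices $\Theta_k$. Let $N\ge2$, let $\varepsilon\in(0,1/2]$ be the allowed failure probability, and let $c>0$ be a small universal constant. Put
\[
L=\log\frac N\varepsilon,\qquad \delta=\sqrt{\frac{\kappa L}{M}},\qquad s=\lfloor cD\rfloor,\qquad K_0=\Big\lfloor\frac{cD^2}{L}\Big\rfloor .
\]
Our bounds involve two tails of the power profile:
\begin{equation}\label{eq:tails}
\tau_r=\frac1r\Big(\sigma^2+\sum_{j>r}\gamma_{(j)}\Big),\qquad
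\zeta=\Big(\frac1{K_0}\sum_{j>K_0}\gamma_{(j)}^2\Big)^{1/2}.
\end{equation}
Note that $\tau_r$ decreases in $r$, and that $\zeta=0$ if $K\le K_0$.

\section{The Proposed Three-Stage Algorithm}\label{sec:alg}

Let $n=\lfloor D/5\rfloor$ and fix five disjoint sets of $n$ channel uses. Denote by $Y_i$, $A_i$ and $a_k^{(i)}$ the restrictions of $Y$, $A$ and $a_k$ to the $i$-th set, divided by $\sqrt n$. The decoder has one parameter $t>0$, a bound on the interference level. It plays the role of the constraint radius in~\cite{you}, which is set using $\nm\gamma_1+\sigma^2$. Below, $\Lambda_1,\Lambda_2\ge1$ are universal constants.

\subsection{Locating the Strong Users}

With $\lambda_1=\Lambda_1\sqrt{Mt}$, solve
\begin{equation}\label{eq:stage1}
\mathop{\rm minimize}_{X'\in\C^{N\times M}}\ \frac12\nm{Y_1-A_1X'}_F^2+\lambda_1\sum_{k=1}^N\nm{X'(k,:)} .
\end{equation}
Let $\hT$ be the set of nonzero rows of a minimizer, and let $U=[N]\setminus\hT$.

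\subsection{Covariance Fitting after Nulling}

Let $P_i$ be the projector onto the orthogonal complement of $\{a_l^{(i)}:l\in\hT\}$. Put $b_k=P_2a_k^{(2)}$, $b_k'=P_3a_k^{(3)}$ and $\widehat C=P_2Y_2Y_3^*P_3/M$. With $\lambda_2=\Lambda_2\delta t$, let $\tilde\gamma$ be a solution of
\begin{equation}\label{eq:stage2}
\mathop{\rm minimize}_{v\in\C^{U}}\ \frac12\Big\|\widehat C-\sum_{k\in U}v_kb_kb_k'^*\Big\|_F^2+\lambda_2\nm v_1 .
\end{equation}

\subsection{One-Step Correction}

For $k\in[N]$ and $i=4,5$, let $P_{i,k}$ be the projector onto the orthogonal complement of $\{a_l^{(i)}:l\in\hT\setminus k\}$. Put $f_k^{(i)}=P_{i,k}a_k^{(i)}/\nm{P_{i,k}a_k^{(i)}}^2$, or zero if the denominator vanishes. The final estimate is
\begin{equation}\label{eq:stage3}
\hat\gamma_k=\re\Big[f_k^{(4)*}\Big(\frac1MY_4Y_5^*-\sum_{l\in U\setminus k}\tilde\gamma_l\,a_l^{(4)}a_l^{(5)*}\Big)f_k^{(5)}\Big].
\end{equation}
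This resembles the one-step statistic of~\cite{you}, except that it starts from $\tilde\gamma$ and uses zero-forcing filters.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Near--Far Resistant SPARC Decoder}\label{alg}
\KwIn{$A$, $Y$, $\delta$, $t$.}
Solve~\eqref{eq:stage1} to obtain $\hT$.\;
Solve~\eqref{eq:stage2} to obtain $\tilde\gamma$.\;
Compute $\hat\gamma_k$ from~\eqref{eq:stage3} for all $k\in[N]$.\;
\KwOut{$\hat\gamma$.}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

\subsection{Recovery Guarantees of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:main}
There are universal positive constants $c,C_0,\Lambda_1,\Lambda_2$ with the following property. Let $a_1,\dots,a_N$ be independent and uniform on the sphere of radius $\sqrt D$ in $\C^D$, let the channels satisfy~\eqref{eq:channel}, and suppose that
\[
L\le cD\qquad\text{and}\qquad \kappa L\le cM .
\]
Fix any $\gamma\in\mathbb R_+^N$ and any $t\ge\tau_s+\zeta/\delta$. With probability at least $1-\varepsilon$, Algorithm~\ref{alg} satisfies
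\[
|\hat\gamma_k-\gamma_k|\le C_0\,\delta\,(\gamma_k+t)\qquad\text{for all }k\in[N].
\]
For the smallest admissible $t$, this reads
\begin{equation}\label{eq:main}
|\hat\gamma_k-\gamma_k|\le C_0\Big(\gamma_k+\frac{\sigma^2+\sum_{j>s}\gamma_{(j)}}{s}\Big)\sqrt{\frac{\kappa\log(N/\varepsilon)}{M}}+C_0\zeta .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{corollary}\label{cor:sparse}
In the setting of Theorem~\ref{thm:main}, suppose that $K\le K_0$. Let $\check\gamma_k=\hat\gamma_k$ if $\hat\gamma_k>C_0\delta t$, and $\check\gamma_k=0$ otherwise. Each of the following holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] If $t=\tau_s$, then $\nm{\check\gamma-\gamma}_q\le2C_0\delta\,(\nm\gamma_q+K^{1/q}\tau_s)$ for all $q\in[1,\infty]$.
\item[(ii)] If $0<g\le\gamma_{\min}$ and $t=g/(4C_0\delta)$, then $\supp\check\gamma=\supp\gamma$, provided that
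\begin{equation}\label{eq:antennas}
M\ge16C_0^2\,\kappa\,(\tau_s/g)^2\log(N/\varepsilon).
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

In (ii) the decoder needs only the sensitivity $g$ and no knowledge of the interference. For $q=2$ and $\kappa=1$, part (i) gives
\[
\nm{\check\gamma-\gamma}_2\lesssim\nm\gamma_2\sqrt{\frac LM}+\sqrt{\frac K{K_0}}\;\frac{\sigma^2+\sum_{j>s}\gamma_{(j)}}{\sqrt M}.
\]
When $N$ is polynomial in $D$, this is always at most a constant times~\eqref{eq:you}. For $N\ge D^3$ and $\varepsilon=1/N$, the number $K_0$ exceeds the sparsity ranges of~\cite{fengler,you} by a factor of order $\log N$.

\subsection{Lower Bounds for Arbitrary Codebooks}\label{sec:lower}

In the next theorem the codewords are chosen at random, as they are in URA with uniform messages when no collision occurs.

\begin{theorem}\label{thm:lower}
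Let $\Theta_k=I_M$, and let $A$ be any fixed or random codebook with $\nm{a_k}^2\le D$. Fix powers $g_1\ge\dots\ge g_K>0$ with $K\le N/2$. Place them on a uniformly random $K$-tuple of distinct codewords, independently of $A$. Every decoder $\widehat S$, even one that knows $g_1,\dots,g_K$ and $\sigma$, satisfies
\[
\PP(\widehat S=\supp\gamma)\le\frac23+\frac2{\sqrt N}+\frac{4M(g_K/\tau_{4D})^2+2}{\log N}.
\]
In particular, for $N$ larger than a universal constant, success with probability $3/4$ requires
\begin{equation}\label{eq:necessary}
M\gtrsim(\tau_{4D}/\gamma_{\min})^2\log N .
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Take $\kappa=1$, $\varepsilon=1/N$ and $g=\gamma_{\min}$. Apart from constant factors, conditions~\eqref{eq:antennas} and~\eqref{eq:necessary} differ only in the index of the tail, which is $\lfloor cD\rfloor$ in one and $4D$ in the other. If $K\ge5D$, then $\tau_{4D}\ge\gamma_{\min}/4$, so the hypothesis $M\gtrsim\log N$ is necessary as well.

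The factor $\kappa$ in~\eqref{eq:antennas} is also needed when interference dominates noise. Indeed, if all $\Theta_k$ equal $\kappa$ times the same projector of rank $M/\kappa$, the model is the white model with $M/\kappa$ antennas and noise variance $\sigma^2/\kappa$.

\begin{proposition}\label{prop:l1}
Let $\Theta_k=I_M$, let $K\le N$ be even, and let $M\ge(K/D)^2$. Take any fixed or random codebook and any estimator $\hat\gamma$, even one that is told the sorted powers. There is a $K$-sparse $\gamma$ with nonzero entries in $[1,2]$ such that
\[
\PP\Big(\nm{\hat\gamma-\gamma}_1\ge\frac{K^2}{64D\sqrt M}\Big)\ge\frac1{16}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:l1}.\end{proof}

For $K\ge\max\{D,\sigma^2\}$, the $\ell_1$ bound in Corollary~\ref{cor:sparse}(i) is therefore tight up to a factor $\sqrt L$. The proposition also explains our reading of~\eqref{eq:you}. Theorem~1 of~\cite{you} is printed with the $\ell_1$ error on its left side, and no estimator meets that bound when $\sigma=1$ and $K\gg D\sqrt{\log D}$. The null space inequality in its proof omits a factor $\sqrt K$. The corresponding $\ell_2$ statement is the appropriate one for comparison.

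\section{Discussions}\label{sec:disc}

\begin{example}[No power control]\label{ex:pathloss}
Spread $K$ users evenly over the unit disk, with the $j$-th nearest at distance $\sqrt{j/K}$. A path-loss exponent $\beta>2$ gives $\gamma_{(j)}=(K/j)^{\beta/2}$. Assume $\kappa=1$, $\sigma^2\le K$, $\varepsilon=1/N$ and $8D\le K\le\min\{K_0,N/2\}$, with $N$ large. Summing the tail gives
\[
\tau_s\asymp\tau_{4D}\asymp(K/D)^{\beta/2},
\]
with constants depending on $\beta$. By Corollary~\ref{cor:sparse} and Theorem~\ref{thm:lower}, the least number of antennas for support recovery, over all codebooks and decoders, is
\[
M\asymp(K/D)^\beta\log N .
\]
\end{example}

In this example $\nm\gamma_1\ge c_\gamma=K^{\beta/2}$ and $\gamma_{\min}=1$. Both~\eqref{eq:fengler} and~\eqref{eq:you} therefore need $M\gtrsim K^\beta$ before they guarantee the support. Up to logarithms, the saving is a factor of at least $D^\beta$.

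The results have several limits. The constants are not optimized, and we report no simulations. For a profile that drops steeply between ranks $cD$ and $4D$, the two tails can differ greatly, and then the bounds match only after $D$ is rescaled by a constant. We do not prove that the term $\zeta$ is necessary. Theorem~\ref{thm:main} concerns each fixed $\gamma$, whereas the restricted isometry property in~\cite{fengler} is uniform over supports, and allows more users when $N$ is very close to $D^2$. Finally, we assume $M\gtrsim\log(N/\varepsilon)$ where~\cite{you} assumes $M\gtrsim\log(D/\varepsilon)$. These agree for $N$ polynomial in $D$.

\section{Conclusion}

In noncoherent massive MIMO random access, the number of antennas needed is determined by the interference left after order $D$ of the strongest users are removed. Two convex programs and one correction step attain this limit for up to order $D^2/\log N$ users with unknown powers, and they tolerate unknown spatial correlation. It remains open to close the gap between $cD$ and $4D$, and to treat sub-sampled Fourier codebooks.

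\appendix

\section{Key Lemmas}\label{app:lemmas}

\paragraph{Conventions.}
In Appendices~\ref{app:lemmas} and~\ref{app:main}, the constant $C$ and the constants hidden in $\lesssim$ \emph{do not depend on $c$}. The constant $c$ is chosen last and is sufficiently small. Put
\[
u=10L,\qquad \omega=\sqrt{L/n},\qquad \dn Q=\nm Q_F/\sqrt n+\omega\nm Q .
\]
Since $L>1$, we have $\dn Q\le2\omega\nm Q_F$. Also $\dn{FQ}\le\nm F\dn Q$. The hypotheses of Theorem~\ref{thm:main} give
\begin{equation}\label{eq:small}
\omega^2,\ \delta^2,\ s/n\lesssim c,\qquad u\le n,\qquad s\le K_0\lesssim cn/\omega^2,\qquad s/K_0\le\omega^2 .
\end{equation}
An estimate marked ``w.h.p.'' fails with conditional probability at most $10e^{-u}$ for each fixed index $k$. Fewer than $100N$ such events are used. They hold together with probability at least $1-1000Ne^{-10L}\ge1-\varepsilon$.

Call a random vector $b\in\C^m$ \emph{flat} if $\E\exp(\re v^*b)\le\exp(\nm v^2/n)$ for all $v\in\C^m$. Examples are $\mathcal{CN}(0,I_m/n)$ and the uniform law on a sphere of radius at most $1.1$ in $\C^n$. Flatness is preserved by fixed linear contractions and by concatenation of independent vectors. If $B$ has independent flat columns and $v$ is a fixed unit vector, then $B^*v$ is flat. The inequality of Hsu, Kakade and Zhang~\cite[Theorem~2.1]{hsu}, applied to real and imaginary parts, gives
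\begin{equation}\label{eq:hkz}
\PP\big(\nm{Qb}>2(\nm Q_F+\sqrt z\,\nm Q)/\sqrt n\big)\le e^{-z}
\end{equation}
for every flat $b$, fixed $Q$ and $z>0$.

\begin{lemma}\label{lem:conc}
Let $b,b'$ be independent flat vectors, let $B,B'$ be independent matrices with $n$ rows and independent flat columns, and let $Q$ be fixed. Each of the following holds w.h.p.
\begin{enumerate}
\item[(a)] $\nm{Qb}\lesssim\dn Q$.
\item[(b)] $|b^*Qb'|\lesssim\omega\dn Q$.
\item[(c)] $\nm{BQ}_F\lesssim\nm Q_F$ and $\nm{BQ}\lesssim\nm Q+\nm Q_F/\sqrt n$. Consequently $\dn{BQ}\lesssim\dn Q$ and $\dn{BQB'^*}\lesssim\dn Q$.
\item[(d)] If $b,b'\in\C^n$ and $\Pi$ is a fixed orthogonal projector of rank $r$ on $\C^{n\times n}$, then $\nm{\Pi(bb'^*)}_F\lesssim\sqrt r/n+\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is~\eqref{eq:hkz} with $z=u$. Given $b'$, it yields $|b^*Qb'|\lesssim\omega\nm{Qb'}$, and a second application gives (b).

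For (c), the map $B\mapsto BQ$ has Frobenius norm $\sqrt n\nm Q_F$ and operator norm $\nm Q$. So (a), applied to the vectorization of $B$, gives the first bound. For the second, apply~\eqref{eq:hkz} with $z=5n$ to $Q^*B^*v$, where $v$ runs over a $1/2$-net of the unit sphere of $\C^n$ with at most $25^n$ points. The bounds on $\dn\cdot$ follow since $\omega\le1$.

For (d), take an orthonormal basis $Q_1,\dots,Q_r$ of the range of $\Pi$, and let $\Xi=[Q_1b',\dots,Q_rb']$. Then $\nm{\Pi(bb'^*)}_F=\nm{\Xi^*b}$ and $\nm\Xi\le\nm{b'}$. The matrix $\Psi=\sum_jQ_j^*Q_j$ has trace $r$, and $\nm\Psi\le n$ by Bessel's inequality. By (a), w.h.p.\ $\nm{b'}\lesssim1$ and $\nm\Xi_F=\nm{\Psi^{1/2}b'}\lesssim\sqrt{r/n}+\sqrt L$. Now apply (a) to $\Xi^*b$, given $b'$.
\end{proof}

Programs~\eqref{eq:stage1} and~\eqref{eq:stage2} have a common form. Let $\Phi_k$ be linear maps into a finite-dimensional Hilbert space, and let $\lambda>0$. For an index set $J$, let $\hat v$ minimize
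\[
\frac12\Big\|y-\sum_{k\in J}\Phi_kv_k\Big\|^2+\lambda\sum_{k\in J}\nm{v_k},
\]
and write $R=\mathcal R_J(y)=y-\sum_{k\in J}\Phi_k\hat v_k$ for the residual. The optimality conditions are
\begin{equation}\label{eq:kkt}
\nm{\Phi_k^*R}\le\lambda\quad(k\in J),\qquad \Phi_k^*R=\lambda\hat v_k/\nm{\hat v_k}\quad\text{if }\hat v_k\ne0 .
\end{equation}
They show that $\mathcal R_J$ is the metric projection onto the convex set $\{R:\nm{\Phi_k^*R}\le\lambda\ \forall k\in J\}$. Hence the residual is unique, and
\begin{equation}\label{eq:firm}
\nm{\mathcal R_J(y)-\mathcal R_J(y')}^2\le\re\langle \mathcal R_J(y)-\mathcal R_J(y'),\,y-y'\rangle .
\end{equation}

\begin{lemma}\label{lem:loo}
Let $y=y'+\Phi_kv+V$, $R=\mathcal R_J(y)$ and $R'=\mathcal R_{J\setminus k}(y')$.
\begin{enumerate}
\item[(a)] If $k\notin J$, then $\nm{R-R'}\le\nm{\Phi_kv+V}$.
\item[(b)] Let $k\in J$. Suppose that, for every $w$, the distance from $\Phi_kw$ to the span of the ranges of $\Phi_l$, $l\in J\setminus k$, is at least $\nm w/2$. Then
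\[
\nm{v-\hat v_k}+\nm{R-R'}\lesssim\lambda+\nm{\Phi_k^*R'}+\nm V .
\]
\item[(c)] If $J'\supset J$ and $\nm{\Phi_l^*R}<\lambda$ for all $l\in J'\setminus J$, then every minimizer for the index set $J'$ vanishes outside $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from~\eqref{eq:firm}. For (b), put $e=v-\hat v_k$, $r=\nm{R-R'}$ and $m=\lambda+\nm{\Phi_k^*R'}$. Freezing the $k$-th variable at $\hat v_k$ shows that $R=\mathcal R_{J\setminus k}(y'+\Phi_ke+V)$. By~\eqref{eq:firm} and~\eqref{eq:kkt}, $r^2\le m\nm e+r\nm V$. The vector $R-R'-\Phi_ke-V$ lies in the span of the other ranges, so $\nm e\le2(r+\nm V)$. These two inequalities give $r+\nm e\lesssim m+\nm V$.

For (c), the minimizer for $J$, extended by zeros, satisfies~\eqref{eq:kkt} for $J'$. So every minimizer for $J'$ has residual $R$. By~\eqref{eq:kkt}, it vanishes wherever the inequality is strict.
\end{proof}

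Let $T\subset S$ index the $\min\{2s,N\}$ and the $\min\{2K_0,N\}$ largest powers, respectively. For a constant $\theta\ge1$, let $W_\theta=\{k:\gamma_k\le\theta t\}$. From $\tau_s\le t$, $\zeta\le\delta t$ and~\eqref{eq:small} we obtain
\begin{gather}
T^c\subset W_1,\qquad \sigma^2+\sum_{k\in W_\theta}\gamma_k\le(1+\theta)st\lesssim nt,\label{eq:T}\\
\gamma_k\le\min\{\zeta,st/K_0\}\le\min\{\delta,\omega^2\}\,t\quad(k\notin S),\qquad\sum_{k\notin S}\gamma_k^2\le K_0\delta^2t^2.\label{eq:S}
\end{gather}
Let $H$ have rows $h_k^T$, let $X$ have rows $x_k=\sqrt{\gamma_k}h_k^T$, and put $p_k=\nm{x_k}^2/M$. A subscript $I\subset[N]$ on $H$ or $X$ selects rows. We treat the noise as $M$ extra users by setting
\[
\bar X_I=\begin{bmatrix}X_I\\ \sigma I_M\end{bmatrix},\qquad
O_I=\frac1M\bar X_I\bar X_I^*-\diag(p_I),\qquad
o_{I,k}=\frac1M\bar X_{I\setminus k}\,x_k^* .
\]
Here and below, diagonal matrices are padded with zeros to the required size.

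\begin{lemma}\label{lem:channel}
W.h.p., $|p_k-\gamma_k|\lesssim\delta\gamma_k$ for all $k$, and $\dn{H_T}\lesssim\sqrt{cM}$. Moreover, for fixed $\theta$, w.h.p.\ the bounds
\[
\nm{o_{I,k}}\lesssim\frac{\delta\sqrt{\gamma_kt}}\omega,\qquad\dn{O_I}\lesssim\frac{\delta t}\omega,\qquad\dn{\bar X_I}\lesssim\sqrt{Mt}
\]
hold simultaneously for all $I\subset W_\theta$ and $k\in[N]$, with constants depending only on $\theta$.
\end{lemma}
\begin{proof}
Since $\tr\Theta_k^2\le\kappa M$, Bernstein's inequality gives $|\nm{h_k}^2-M|\lesssim\sqrt{\kappa Mu}+\kappa u\lesssim\delta M$ w.h.p. In particular, $\gamma_k/2\le p_k\le2\gamma_k$.

For a unit vector $v$, the Gaussian vector $H_T^Tv$ has covariance $\sum_k|v_k|^2\Theta_k$, with trace $M$ and norm at most $\kappa$. As $|T|\le n$, the net argument of Lemma~\ref{lem:conc}(c) gives $\nm{H_T}\lesssim\sqrt M+\sqrt{\kappa n}$. Also $\nm{H_T}_F\lesssim\sqrt{sM}$. Using $\sqrt{\kappa n/M}=\delta/\omega$, we get
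\[
\dn{H_T}\lesssim\sqrt M\,(\sqrt{s/n}+\omega+\delta)\lesssim\sqrt{cM}.
\]

The remaining norms do not increase on passing to submatrices, so it suffices to treat $I=W=W_\theta$. Given $x_k$, the variables $x_lx_k^*$, $l\in W\setminus k$, are independent centered Gaussians with variances at most $\kappa\gamma_l\nm{x_k}^2$. By~\eqref{eq:hkz} and~\eqref{eq:T}, w.h.p.
\[
M^2\nm{o_{W,k}}^2\lesssim\big(\kappa nt+\kappa ut+\sigma^2\big)\nm{x_k}^2\lesssim\kappa nt\,\gamma_kM .
\]
This is the first bound. Summing it over $k\in W$ gives
\begin{equation}\label{eq:OF}
\nm{O_W}_F^2\le2\sum_{k\in W}\nm{o_{W,k}}^2+\frac{\sigma^4}M\lesssim\frac{\kappa n^2t^2}M=\frac{n\delta^2t^2}{\omega^2}.
\end{equation}

For the operator norm, let $G$ be $X_WX_W^*$ with its diagonal set to zero. Write $[\xi]_u=(\E\xi^u)^{1/u}$ and $m=[\nm G]_u<\infty$. The matrix $G$ is four times the average, over all $J\subset W$, of its blocks $X_JX_{W\setminus J}^*$ padded with zeros. Hence
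\[
m\le4\max_J\big[\nm{X_JX_{W\setminus J}^*}\big]_u .
\]
Fix $J$ and condition on $Q=X_{W\setminus J}^*$. By Jensen's inequality, adding independent centered Gaussians to the rows of $X_J$ does not decrease this moment. We may thus replace $X_J$ by $PG_0$, where $P=\diag(\sqrt{\kappa\gamma_k})_{k\in J}$ and $G_0$ is a standard complex Gaussian matrix. Chevet's inequality and Gaussian concentration~\cite{vershynin} give
\[
[\nm{PG_0Q}]_u\lesssim\nm P_F\nm Q+\nm P\nm Q_F+\sqrt u\nm P\nm Q\lesssim\sqrt{\kappa nt}\,\nm Q+\sqrt{\kappa t}\,\nm Q_F .
\]
We have $[\nm{h_k}]_u\lesssim\sqrt M+\sqrt{\kappa u}\lesssim\sqrt M$, so $[\nm{X_W}_F]_u\lesssim\sqrt{ntM}$ by Minkowski's inequality. From $\nm{X_W}^2\le\max_{k\in W}\nm{x_k}^2+\nm G$ and $N^{1/u}\le e$, we get $[\nm{X_W}]_u\lesssim\sqrt{tM}+\sqrt m$. Therefore $m\lesssim t\sqrt{\kappa nM}+\sqrt{\kappa nt\,m}$, and so
\[
m\lesssim t\sqrt{\kappa nM}+\kappa nt\lesssim M\delta t/\omega^2 .
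\]
By Markov's inequality, $\nm G\le em$ w.h.p., and then $\nm{X_W}\lesssim\sqrt{Mt}/\omega$. Since $\sigma^2\le nt$,
\[
\nm{O_W}\le\frac{\nm G+\sigma\nm{X_W}+\sigma^2}M\lesssim\frac{\delta t}{\omega^2}.
\]
Together with~\eqref{eq:OF}, this is the second bound. The third follows from $\nm{\bar X_W}_F^2\lesssim Mnt$ and $\nm{\bar X_W}^2\le M(2\theta t+\nm{O_W})\lesssim Mt/\omega^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:sparse}}\label{app:main}

By concentration on the sphere, all norms $\nm{a_k^{(i)}}$ lie in $[0.9,1.1]$ w.h.p. We condition on these norms. The vectors $a_k^{(i)}$ are then independent over both $k$ and $i$, uniform on their spheres, and flat. We also condition on $H$, assuming the conclusions of Lemma~\ref{lem:channel} for $\theta=1$ and for the universal constant $\theta=\theta_1$ found in Step~1.

Let $\bar A_{i,I}$ consist of the columns $a_k^{(i)}$, $k\in I$, followed by the $i$-th row block of $Z/(\sigma\sqrt n)$. Its columns are independent and flat, and
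\[
Y_i=\sum_{k\notin I}a_k^{(i)}x_k+\bar A_{i,I}\bar X_I .
\]

\subsection*{Step 1: the first stage}

We show that, for a universal constant $\theta_1$,
\begin{equation}\label{eq:step1}
\hT\subset T\qquad\text{and}\qquad U\subset W_{\theta_1}.
\end{equation}
Take $\Phi_kv=a_k^{(1)}v$ for row vectors $v\in\C^M$, and $\lambda=\lambda_1$. Let $B$ have columns $a_k^{(1)}$, $k\in T$. An $n\times|T|$ matrix with i.i.d.\ $\mathcal{CN}(0,1/n)$ entries has its singular values, and hence its column norms, in $[0.9,1.1]$ w.h.p.~\cite{vershynin}. Rescaling its columns shows that the singular values of $B$ lie in $[1/2,2]$ w.h.p. Thus Lemma~\ref{lem:loo}(b) applies with $J=T$.

Let $\tilde X$, with rows $\tilde x_k$, be a minimizer for the index set $T$. Put
\[
R=\mathcal R_T(Y_1),\qquad R^{(k)}=\mathcal R_{T\setminus k}(Y_1-a_k^{(1)}x_k),\qquad\mu=\max_{k\in[N]}\nm{a_k^{(1)*}R^{(k)}} .
\]
Lemma~\ref{lem:loo} with $V=0$ gives
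\begin{align}
\nm{x_k-\tilde x_k}+\nm{R-R^{(k)}}_F&\lesssim\lambda+\mu&&(k\in T),\label{eq:1in}\\
\nm{R-R^{(k)}}_F&\lesssim\sqrt{Mt}&&(k\notin T).\label{eq:1out}
\end{align}

Next we bound $\dn R$. Let $\Omega=\diag(\nm{\tilde x_k}/\lambda)_{k\in T}$. By~\eqref{eq:kkt}, $\tilde X=\Omega B^*R$. Hence
\[
R=FY_1,\qquad F=(I_n+B\Omega B^*)^{-1}.
\]
We have $0\preceq F\preceq I_n$ and $FB\Omega=(I_n-F)B(B^*B)^{-1}$. It follows that $\nm{FB(I+\Omega)}\le4$, however large $\Omega$ is. By~\eqref{eq:1in}, for $k\in T$,
\[
\sqrt{M\gamma_k}\lesssim\nm{x_k}\lesssim(\lambda+\mu)(1+\Omega_{kk}).
\]
Therefore $\nm{FB\diag(\sqrt{\gamma_k})_{k\in T}}\lesssim(\lambda+\mu)/\sqrt M$. Now $Y_1=B\diag(\sqrt{\gamma_k})_{k\in T}H_T+\bar A_{1,T^c}\bar X_{T^c}$, so Lemmas~\ref{lem:conc}(c) and~\ref{lem:channel} give, w.h.p.,
\[
\dn R\lesssim\frac{\lambda+\mu}{\sqrt M}\dn{H_T}+\dn{\bar A_{1,T^c}\bar X_{T^c}}\lesssim\sqrt c\,(\lambda+\mu)+\sqrt{Mt}.
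\]

The matrix $R^{(k)}$ is independent of $a_k^{(1)}$. By Lemma~\ref{lem:conc}(a), \eqref{eq:1in} and~\eqref{eq:1out}, w.h.p.
\[
\mu\lesssim\max_k\dn{R^{(k)}}\le\dn R+2\omega\max_k\nm{R-R^{(k)}}_F\lesssim\sqrt c\,(\lambda+\mu)+\sqrt{Mt}.
\]
For small $c$ this yields $\mu\le\lambda/4+C\sqrt{Mt}$. By~\eqref{eq:1out}, a bound of the same form holds for $\nm{a_k^{(1)*}R}$ when $k\notin T$. No constant so far depends on $\Lambda_1$, so we can fix $\Lambda_1$ to make both bounds smaller than $\lambda$.

By Lemma~\ref{lem:loo}(c), every minimizer of~\eqref{eq:stage1} is supported in $T$, and so it satisfies~\eqref{eq:1in}. For $k\in T\setminus\hT$ this gives $\nm{x_k}\lesssim\lambda$, that is, $\gamma_k\lesssim\Lambda_1^2t$. For $k\notin T$ we have $\gamma_k\le t$. This proves~\eqref{eq:step1}.

\subsection*{Step 2: the second stage}

Put $e_k=p_k-\tilde\gamma_k$ for $k\in U$. We show that
\begin{equation}\label{eq:step2}
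\dn{\diag(e)}\lesssim\delta t/\omega .
\end{equation}
Condition on the first block, which fixes $\hT$ and $U$, and on the columns indexed by $\hT$ in blocks 2 and 3. Then $\bar B=P_2\bar A_{2,U}$ and $\bar B'=P_3\bar A_{3,U}$ are independent with independent flat columns, and
\[
\widehat C=\bar B\,(\diag(p_U)+O_U)\,\bar B'^* .
\]
Take $\Phi_kv=v\,b_kb_k'^*$ for $v\in\C$, so that $\Phi_k^*R=b_k^*Rb_k'$. Let $\lambda=\lambda_2\ge\delta t$ and $J=S\cap U$.

The projectors $I_n-P_i$ have rank at most $2s$, so $\dn{I_n-P_i}\lesssim\sqrt c$. By Lemma~\ref{lem:conc}(a), $\nm{b_k},\nm{b_k'}\in[0.8,1.1]$ w.h.p.\ for $k\in U$. By Lemma~\ref{lem:conc}(d), the projection of $b_kb_k'^*$ onto the span of $\{b_lb_l'^*:l\in J\setminus k\}$ has norm $O(\sqrt c)$ w.h.p. As $\nm{b_kb_k'^*}_F\ge0.64$, Lemma~\ref{lem:loo}(b) applies to every $k\in J$.

Define the weights $d_k=1+\sqrt{\gamma_k/t}/\omega$ for $k\in U$. By~\eqref{eq:small}, \eqref{eq:T}, \eqref{eq:step1} and the Cauchy--Schwarz inequality,
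\begin{equation}\label{eq:weights}
\max_{k\in U}d_k\lesssim\frac1\omega,\qquad\sum_{k\in J}d_k^2\lesssim\frac n{\omega^2},\qquad\sum_{k\in J}d_k\lesssim\frac{\sqrt c\,n}{\omega^2}.
\end{equation}
By~\eqref{eq:S}, $d_k\le2$ and $p_k\le2\delta t$ for $k\in U\setminus J$.

Let $\bar B_{-k}$ and $\bar B'_{-k}$ omit the column of user $k$, and put $\widehat C^{(k)}=\bar B_{-k}\bar X_{U\setminus k}\bar X_{U\setminus k}^*\bar B_{-k}'^*/M$. Then
\[
\widehat C=\widehat C^{(k)}+p_kb_kb_k'^*+V_k,\qquad V_k=(\bar B_{-k}o_{U,k})b_k'^*+b_k(\bar B_{-k}'o_{U,k})^* .
\]
Lemmas~\ref{lem:conc}(c) and~\ref{lem:channel} give $\nm{V_k}_F\lesssim\nm{o_{U,k}}\lesssim\delta t\,d_k$ w.h.p.

For now let $\tilde\gamma$ denote a minimizer for the index set $J$, extended by zeros, and define $e$ accordingly. Put
\[
R=\mathcal R_J(\widehat C),\qquad R^{(k)}=\mathcal R_{J\setminus k}(\widehat C^{(k)}),\qquad\mu=\max_{k\in U}|b_k^*R^{(k)}b_k'| .
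\]
Lemma~\ref{lem:loo} gives
\begin{align}
|e_k|+\nm{R-R^{(k)}}_F&\lesssim(\lambda+\mu)\,d_k&&(k\in J),\label{eq:2in}\\
\nm{R-R^{(k)}}_F&\lesssim\delta t&&(k\in U\setminus J).\label{eq:2out}
\end{align}

To bound $\dn R$, write
\[
R=E+\sum_{k\in J}e_kb_kb_k'^*,\qquad E=\bar B\,(O_U+\diag(p_{U\setminus J}))\,\bar B'^* .
\]
By~\eqref{eq:small} and~\eqref{eq:S},
\begin{equation}\label{eq:ptail}
\dn{\diag(p_{U\setminus J})}\lesssim\delta t\,(\sqrt{K_0/n}+\omega)\lesssim\delta t/\omega .
\end{equation}
Lemmas~\ref{lem:conc}(c) and~\ref{lem:channel} then give $\dn E\lesssim\delta t/\omega$ w.h.p. Taking the inner product with $R$ and using~\eqref{eq:kkt}, we find $\nm R_F^2\le\nm R_F\nm E_F+\lambda\sum_{k\in J}|e_k|$. By~\eqref{eq:weights} and~\eqref{eq:2in},
\[
\nm R_F\le\nm E_F+Cc^{1/4}(\lambda+\mu)\sqrt n/\omega .
\]
For the operator norm, let $B_d$ and $B_d'$ have columns $\sqrt{d_k}\,b_k$ and $\sqrt{d_k}\,b_k'$, $k\in J$. The weights are fixed under our conditioning. So Lemma~\ref{lem:conc}(c) and~\eqref{eq:weights} give, w.h.p.,
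\[
\nm{B_d}^2+\nm{B_d'}^2\lesssim\max_{k\in J}d_k+\frac1n\sum_{k\in J}d_k\lesssim\frac{\sqrt c}{\omega^2}.
\]
Since $R-E=B_d\diag(e_k/d_k)_{k\in J}B_d'^*$, we get $\nm R\le\nm E+C\sqrt c\,(\lambda+\mu)/\omega^2$. The two bounds together give
\[
\omega\dn R\lesssim\delta t+c^{1/4}(\lambda+\mu).
\]

The matrix $R^{(k)}$ is independent of $(b_k,b_k')$. By Lemma~\ref{lem:conc}(b) and~\eqref{eq:weights}--\eqref{eq:2out}, w.h.p.
\[
\mu\lesssim\omega\max_k\dn{R^{(k)}}\le\omega\dn R+2\omega^2\max_k\nm{R-R^{(k)}}_F\lesssim\delta t+c^{1/4}(\lambda+\mu).
\]
For small $c$ this yields $\mu\le\lambda/4+C\delta t$. By~\eqref{eq:2out}, a bound of the same form holds for $|b_k^*Rb_k'|$ when $k\in U\setminus J$. No constant so far depends on $\Lambda_2$, so we can fix $\Lambda_2$ to make both bounds smaller than $\lambda$.

By Lemma~\ref{lem:loo}(c), every solution of~\eqref{eq:stage2} is supported in $J$, so it is one of the minimizers just analyzed. Now~\eqref{eq:2in} gives $|e_k|\lesssim\delta t\,d_k$ on $J$, while $e_k=p_k$ on $U\setminus J$. Then~\eqref{eq:weights} and~\eqref{eq:ptail} give~\eqref{eq:step2}.

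\subsection*{Step 3: the third stage}

Condition on blocks 1, 2 and 3, and fix $k\in[N]$. As in Step~2, $\nm{P_{i,k}a_k^{(i)}}\ge0.8$ w.h.p., so $\nm{f_k^{(i)}}\le2$ for $i=4,5$. Condition further on the columns indexed by $\hT\cup\{k\}$ in blocks 4 and 5, which fixes both filters. Put
\[
\xi=\bar A_{4,U\setminus k}^*f_k^{(4)},\qquad\xi'=\bar A_{5,U\setminus k}^*f_k^{(5)} .
\]
Then $\xi/2$ and $\xi'/2$ are independent and flat. The filters have gain one on codeword $k$ and gain zero on $\hT\setminus k$, so
\[
f_k^{(4)*}Y_4=x_k+\xi^*\bar X_{U\setminus k},\qquad f_k^{(5)*}Y_5=x_k+\xi'^*\bar X_{U\setminus k}.
\]
Substituting into~\eqref{eq:stage3} gives
\[
\hat\gamma_k-p_k=\re\Big[\xi^*o_{U,k}+o_{U,k}^*\xi'+\xi^*\big(O_{U\setminus k}+\diag(e_{U\setminus k})\big)\xi'\Big].
\]
By Lemma~\ref{lem:conc}(a,b), Lemma~\ref{lem:channel} and~\eqref{eq:step2}, w.h.p.
\[
|\hat\gamma_k-p_k|\lesssim\omega\nm{o_{U,k}}+\omega\dn{O_{U\setminus k}}+\omega\dn{\diag(e)}\lesssim\delta\sqrt{\gamma_kt}+\delta t .
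\]
Since $|p_k-\gamma_k|\lesssim\delta\gamma_k$, we obtain $|\hat\gamma_k-\gamma_k|\le C_0\delta(\gamma_k+t)$ with $C_0$ independent of $c$. The union bound in Appendix~\ref{app:lemmas} completes the proof of Theorem~\ref{thm:main}. We take $c$ small enough that also $C_0\delta\le C_0\sqrt c\le1/4$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Here $\zeta=0$. In both parts $t\ge\tau_s$; in (ii) this is equivalent to~\eqref{eq:antennas}. Work on the event of Theorem~\ref{thm:main}. If $\gamma_k=0$, then $\hat\gamma_k\le C_0\delta t$, so $\check\gamma_k=0$. On the support, thresholding increases the error by at most $C_0\delta t$, which gives (i). In (ii) the threshold is $g/4$, and every active $k$ has $\hat\gamma_k\ge3\gamma_k/4-g/4\ge g/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Condition on $A$ and on any randomness of the decoder. Let $i_1,\dots,i_K$ be the chosen indices, and put $\tau=\tau_{4D}$,
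\[
\Sigma_0=\sigma^2I_D+\sum_{j<K}g_ja_{i_j}a_{i_j}^*,\qquad q(i)=a_i^*\Sigma_0^{-1}a_i,\qquad q=q(i_K).
\]
We first show that
\begin{equation}\label{eq:q}
\PP(q\le2/\tau)\ge1/3 .
\end{equation}
For $j<K$, let $\Sigma_j=\Sigma_0-g_ja_{i_j}a_{i_j}^*$ and $q_j=a_{i_j}^*\Sigma_j^{-1}a_{i_j}$. Exchanging $i_j$ and $i_K$ leaves $\Sigma_j$ unchanged. So $q_j$ has the law of $a_{i_K}^*\Sigma_j^{-1}a_{i_K}$, which is at least $q$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:trace}
\sum_{j<K}\E\frac{g_jq}{1+g_jq}\le\E\sum_{j<K}\frac{g_jq_j}{1+g_jq_j}=\E\tr\big(I_D-\sigma^2\Sigma_0^{-1}\big)\le D .
\end{equation}
Let $G=\sum_{j>4D}g_j$, and suppose that $\PP(qG>5D)>2/3$. Then $G>0$; put $\vartheta=G/(5D)$. By~\eqref{eq:trace}, $\sum_{j<K}g_j/(g_j+\vartheta)\le3D/2$. Since $g/(g+\vartheta)\ge\min\{g,\vartheta\}/(2\vartheta)$,
\[
\sum_{j\le K}\min\{g_j,\vartheta\}\le(3D+1)\vartheta\le4D\vartheta .
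\]
This forces $g_j<\vartheta$ for all $j>4D$, and then $G\le4D\vartheta=4G/5$, a contradiction. Thus $qG\le5D$ with probability at least $1/3$. Always $q\sigma^2\le D$. Adding the two gives $4D\tau q\le6D$, which proves~\eqref{eq:q}.

Now condition on $i_1,\dots,i_{K-1}$. The index $i_K$ is uniform on at least $N/2$ unused indices. For an unused $i$, let $\PP_i$ be the law of $Y$ when $i_K=i$, and let $\mathcal E_i$ be the event $\widehat S=\{i_1,\dots,i_{K-1},i\}$. Under $\PP_0$, let the columns of $Y$ be i.i.d.\ $\mathcal{CN}(0,\Sigma_0)$. If $q(i)\le2/\tau$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}(\PP_i\|\PP_0)=M\big(g_Kq(i)-\log(1+g_Kq(i))\big)\le\frac M2g_K^2q(i)^2\le\frac{2Mg_K^2}{\tau^2}.
\end{equation}
The events $\mathcal E_i$ are disjoint, so at most $\sqrt N$ indices have $\PP_0(\mathcal E_i)>N^{-1/2}$. For all other indices, the data processing inequality gives
\[
\tfrac12\PP_i(\mathcal E_i)\log N\le\mathrm{KL}(\PP_i\|\PP_0)+\log2 .
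\]
The index $i_K$ is one of the exceptional indices with probability at most $2/\sqrt N$, and $q>2/\tau$ has probability at most $2/3$. Averaging and using~\eqref{eq:kl} gives the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:l1}}\label{app:l1}

\begin{proof}
We use Assouad's method. Let $\rho=K/(4D\sqrt M)\le1/4$, and split $[K]$ into $K/2$ fixed pairs. In each pair, an independent fair coin gives one index the power $1+\rho$ and the other the power $1$. All other powers are zero. The sorted powers do not depend on the coins.

Fix $A$, and put $q_k=a_k^*(\sigma^2I_D+\sum_{l\le K}a_la_l^*)^{-1}a_k$. Since $\sum_{k\le K}q_k\le D$, at least $K/4$ pairs $\{k,l\}$ satisfy $q_k+q_l\le4D/K$. Fix such a pair and all the other coins. Compare each of the two laws of $Y$ with the law in which $\gamma_k=\gamma_l=1$. By the computation in~\eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two laws is at most $\sqrt M\rho\,(q_k+q_l)/2\le1/2$. The two power vectors are $2\rho$ apart in $\ell_1$, so every estimator has expected $\ell_1$ error at least $\rho/2$ on this pair.

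Clip the first $K$ entries of $\hat\gamma$ to $[1,1+\rho]$, which does not increase the error. The $\ell_1$ error on these entries is then at most $K\rho$ and has mean at least $K\rho/8$. It is therefore at least $K\rho/16=K^2/(64D\sqrt M)$ with probability at least $1/16$. Averaging over $A$ and then choosing the worst outcome of the coins gives a fixed $\gamma$.
\end{proof}

\end{document}
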